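\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\title{What Does It Cost to Learn Reasoning End to End?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithmic alignment is a standard explanation for the success of structured networks on reasoning tasks. The theorem behind it, due to Xu et al., needs a label for every intermediate step, stable module learners and Lipschitz learned modules, and it treats the size of the input as a constant. We remove these restrictions and determine the worst-case cost of doing so. Suppose that a network has $n$ modules, calls each at most $N$ times, and has alignment value $M$ with respect to distribution-free module learners that read $b$ bits per label. We prove that $O(M\Lambda(b+\Lambda))$ final answers suffice, where $\Lambda=\log(2nN)$. The failure probability is that of a single module. The accuracy depends only on how the true algorithm responds to errors in its steps. We also prove a matching lower bound whenever $n\le 2^bN$, on tasks for which $M$ examples with intermediate labels suffice. The results concern sample complexity: our learners are not computationally efficient.
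\end{abstract}

\section{Introduction}

Networks that learn to reason often resemble the algorithms they are meant to execute. The best known example is the match between Graph Neural Networks (GNNs) and dynamic programming \citep{xu,dudzik}. \citet{xu} made this resemblance quantitative. A network \emph{aligns} with a task if it solves the task once each module is replaced by a suitable function that is easy to learn. The alignment value $M$ is the number of modules times the largest sample complexity of these functions.

The main theorem of \citet[Theorem 3.6]{xu} turns $(M,\epsilon,\delta)$-alignment into $(M,O(\epsilon),O(\delta))$-learnability under three assumptions: (a) the module learners are stable under perturbations of their training inputs; (b) the modules are trained one after another, with auxiliary labels for all intermediate steps; and (c) the learned modules are Lipschitz. The $O(\delta)$ hides union bounds over all module calls. Assumption (b) is the most restrictive, since reasoning datasets usually contain only final answers, and Xu et al.\ leave the end-to-end case open. \emph{Does alignment imply learnability from final answers, and how many answers does it take?}

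We settle this question for module learners that are distribution-free, as in the usual PAC model, and that read labels to finite precision. Let the network have $n$ modules, each called at most $N$ times, and let a label have $b$ bits. The worst-case end-to-end sample complexity is
\begin{equation}\label{eq:headline}
\Theta\big(M\,\Lambda\,(b+\Lambda)\big),\qquad \Lambda=\log(2nN).
\end{equation}
The upper bound (Theorem~\ref{thm:main}) uses none of (a), (b) and (c), and its failure probability is $\delta$ itself. The lower bound (Theorem~\ref{thm:lower}) holds whenever $n\le2^bN$. Its hard tasks satisfy (a) and (c), and they can be learned from $M$ examples under (b). So the factor $\Lambda(b+\Lambda)$ is the cost of giving up auxiliary labels. Neither condition on the module learners can be dropped.

The closest recent work compares kinds of supervision for autoregressive models with discrete tokens. \citet{joshi} bound the end-to-end sample complexity through the number of steps times the VC dimension of one step, and \citet{hmm} study the possible dependence on the number of steps. With full traces, \citet{li} and \citet{alm} obtain optimal bounds that do not depend on it. In these results each step is a token from a known class, to be predicted exactly. A module, in contrast, is vector-valued, is learned only approximately, and is specified only by its learner. For known real-valued classes, covering numbers control pooling and aggregation up to logarithmic factors \citep{sabato,attias,aiyer}, and \citet{weima} add up uniform covering bounds over the layers of a deep network. Such arguments give end-to-end bounds when suitable covers are available, but they do not determine the overhead relative to $M$. Work on GNNs that extrapolate from selected training graphs \citep{nerem,wittig} asks a different question, about particular model classes and regularizers.

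Our upper bound trains the modules on \emph{random} labels and measures how unlikely it is that a good network results. Our lower bound uses modules whose labels carry sketches of the target, which pooling then destroys. We credit the ingredients of both proofs in Section~\ref{sec:framework}, and apply the bounds to summary statistics and dynamic programming in Section~\ref{sec:tasks}.

\section{Preliminaries}

A universe $S$ is a collection of objects, and a reasoning task is a function $g$ from universes to vectors. Universes have finite descriptions, so there are countably many. All maps that define a network, a target or a module learner are measurable. We write $\|\cdot\|$ for the maximum norm, $\log$ for the binary logarithm and $[k]=\{1,\dots,k\}$. Medians of vectors are coordinatewise lower medians. If more than half of a list of vectors lie within distance $r$ of $y$, then so does their median.

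\textbf{Modular networks.} A network $\cN$ has $n$ modules, and module $i$ is a function $h_i:\cX_i\to\R^{q_i}$ on a set of vectors $\cX_i$. On a universe $S$ the network runs in $n$ stages. At stage $i$, a fixed map takes $S$ and all earlier outputs and produces a list of between $1$ and $N$ points of $\cX_i$. The module is evaluated at each point; these evaluations are its \emph{calls}. A fixed readout then maps $S$ and all outputs to an answer $\cN[h](S)$, where $h=(h_1,\dots,h_n)$. We refer to the fixed maps as the \emph{wiring}. The wiring need not be continuous.

\textbf{Deep Sets and GNNs.} On $\ell$ objects, Deep Sets \citep{zaheer} calls one module on each object and a second on the sum of the results, so $n=2$ and $N=\ell$. A GNN with $K$ rounds calls one module per round on each pair of objects and ends with an output module, so $n=K+1$ and $N=\ell^2$. Different rounds count as different modules.

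\section{Theoretical Framework: Alignment without Auxiliary Labels}\label{sec:framework}

\subsection{Formalization of Alignment and Sensitivity}

We use the definitions of \citet{xu}, making the quantifier over distributions and the label precision explicit. Probabilities are over the training sample, the learner's randomness and the test point.

\begin{definition}\label{def:learn}
\textbf{(Module learning).} A module learner of \emph{precision} $b\ge1$ consists of a rounding map $\rho_i:\R^{q_i}\to\{0,1\}^b$ and a possibly randomized algorithm $\cA_i$. The algorithm takes $m_i$ pairs in $\cX_i\times\{0,1\}^b$ and returns a function $\cX_i\to\R^{q_i}$. It \emph{$(\epsilon,\delta)$-learns} $f_i$ if, for every finitely supported distribution $P$ on $\cX_i$ and independent $x,x_1,\dots,x_{m_i}\sim P$,
\[
\PP\big[\|h(x)-f_i(x)\|>\epsilon\big]\le\delta,
\qquad\text{where } h=\cA_i\big((x_s,\rho_i(f_i(x_s)))_{s\le m_i}\big).
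\]
\end{definition}

\begin{definition}\label{def:align}
\textbf{(Algorithmic alignment).} The network $\cN$ \emph{$(M,\epsilon,\delta)$-aligns with $g$ at precision $b$} via $f=(f_1,\dots,f_n)$ if $\cN[f]=g$ and each $f_i$ is $(\epsilon,\delta)$-learned by a learner of precision $b$ with $m_i\le M/n$.
\end{definition}

Throughout, $0<\delta\le1/4$ and $M$ is an integer with $M\ge n/\delta$. The last condition is a normalization, since increasing $M$ preserves alignment.

Any learner that stores its labels in a fixed number format has finite precision. Theorem~\ref{thm:lower} will show that no end-to-end bound is independent of $b$. The quantifier over $P$ is stronger than what the proof of Xu et al.\ uses, which is a guarantee on the distribution of the module's true inputs. That weaker guarantee cannot give failure probability $\delta$. Indeed, let the answer be the maximum of $N\ge1/\delta$ calls, of which $N-1$ go to a dummy input with label $0$. The zero function is wrong on at most a $\delta$ fraction of calls, although $g$ may be an arbitrary Boolean function.

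Module errors of size $\epsilon$ affect the answer. We measure this effect on the true algorithm, in the spirit of the all-layer margin of \citet{weima}.

\begin{definition}\label{def:sens}
\textbf{(Sensitivity).} A tuple $h$ is \emph{faithful to $f$ on $S$} if every call $x$ to module $i$ in the run of $\cN[h]$ on $S$ satisfies $\|h_i(x)-f_i(x)\|\le\epsilon$, for all $i$. The universe $S$ is \emph{$\tau$-safe for $f$} if $\|\cN[h](S)-\cN[f](S)\|\le\tau$ for all such $h$. We say that $f$ has \emph{sensitivity at most $\tau$} on a distribution $\cD$ if every universe in its support is $\tau$-safe.
\end{definition}

Under assumption (c), the sensitivity is $O(\epsilon)$ in the same sense as in the theorem of Xu et al.

\begin{proposition}\label{prop:sens}
Suppose that for each $S$ the number of calls is fixed, and that every call input and the readout are $L$-Lipschitz functions of the earlier outputs. Suppose that for each $i$, either $f_i$ is $L_1$-Lipschitz or all functions returned by $\cA_i$ are. Then an alignment via $f$ has sensitivity at most $3\epsilon L\sum_{j=0}^{n-1}(LL_1)^j$.
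\end{proposition}

\subsection{Algorithmic Alignment Implies End-to-End Generalization}

An \emph{end-to-end learner} knows the wiring, the module learners and the numerical parameters, including $\tau$. It does not know $f$ or $\cD$. Its data are $m$ pairs $(S_j,g(S_j))$ with independent $S_j\sim\cD$. We say that $g$ is \emph{$(m,\gamma,\beta)$-learnable end to end} if the learner's prediction on a fresh $S\sim\cD$ is within $\gamma$ of $g(S)$ with probability at least $1-\beta$.

\begin{theorem}\label{thm:main}
\textbf{(Alignment implies end-to-end learnability).} Suppose that $\cN$ $(M,\epsilon,\delta)$-aligns with $g$ at precision $b$ via $f$, and that $f$ has sensitivity at most $\tau$ on $\cD$. Let $\Lambda=\log(2nN)$ and $\Lambda'=\log(2nN/\delta)$. All implied constants below are absolute.

\smallskip\noindent
\textbf{i) Optimal sample size.} The task $g$ is $\big(O(M\Lambda(b+\Lambda)),\,2\tau,\,\delta\big)$-learnable end to end. More generally, $m$ examples give accuracy $2\tau$ with failure probability $O\big(\delta M\Lambda(b+\Lambda)/(m+1)\big)$.

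\smallskip\noindent
\textbf{ii) Learning a single network.} The task $g$ is $\big(O(M\Lambda'(b+\Lambda')),\,\tau,\,\delta\big)$-learnable end to end by a learner that returns a network $\cN[h]$. Each $h_i$ is the median of $O(\Lambda')$ functions returned by $\cA_i$.
\end{theorem}

The predictor in part i) takes a median of answers and need not have the form $\cN[h]$. Both parts rest on the following lemma, whose bound does not depend on the number of universes. Call a tuple $f$ \emph{admissible} if $\cA_i$ $(\epsilon,\delta)$-learns $f_i$ for every $i$.

\begin{lemma}\label{lem:random}
\textbf{(Training on random labels).} For $0<\alpha<1$, put
\[
T=\lceil5\log(2nN/\alpha)\rceil,\qquad \kappa=11\,\delta M\,T(b+T).
\]
There is a randomized procedure that maps any list of unlabeled universes $S_1,\dots,S_k$ to a tuple $h$ with the following properties.
\begin{enumerate}
\item For every admissible $f$, with probability at least $e^{-\kappa}$, the tuple $h$ is faithful to $f$ on all but at most $\alpha k$ entries of the list.
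\item The procedure reads at most $TM$ entries, whose positions are chosen independently of the contents of the list. Each $h_i$ is the median of $T$ outputs of $\cA_i$.
\end{enumerate}
\end{lemma}

To prove the lemma, we compare random labels with a teacher who knows $f$ and boosts each module on the inputs that it actually receives. The teacher succeeds with probability at least $1/2$, and the relative entropy between the two processes is $O(\kappa)$. Running a learner on guessed labels is the idea behind the reduction of \citet{hopkins}, and the conclusion has the form of a probabilistic representation \citep{beimel}. The teacher uses multiplicative weights \citep{freund} with a median vote \citep{kegl,hks}. For part i) we add subsampling and a leave-one-out argument, following the use of bagging by \citet{larsen} and \citet{alm}. The proofs are in Appendices~\ref{app:random} and~\ref{app:main}.

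\subsection{The Overhead Is Optimal}

One might expect the product $b\Lambda$ and the square $\Lambda^2$ to be artifacts of boosting. Both are necessary.

\begin{theorem}\label{thm:lower}
\textbf{(The cost of removing auxiliary labels).} There is an absolute constant $c>0$ with the following property. Let $b\ge2$, $N\ge1$, $1\le n\le2^bN$, $0<\delta\le1/4$ and $M\ge n/\delta$. There are a network with $n$ scalar modules and at most $N$ calls per module, module learners, an $\epsilon>0$, a distribution $\cD$ and a finite family of Boolean tasks such that:
\begin{enumerate}
\item The network $(M,\epsilon,\delta)$-aligns with every task at precision $b$, with sensitivity $0$. Assumptions (a) and (c) hold with constants $1$.
\item Given $M$ universes with labels for all calls, the module learners produce a network that answers exactly with probability at least $1-\delta$.
\item For every end-to-end learner with fewer than $cM\Lambda(b+\Lambda)$ examples, there is a task on which its error is at least $1/2$ with probability greater than $\delta$. This holds even if the learner knows $\cD$ and the family.
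\end{enumerate}
\end{theorem}

The main construction hides $r=\Theta(b)$ strings of $\Theta(\min\{b,\Lambda\})$ bits each. A module input guesses one string. The label of a wrong guess is close to $0$, and its low-order digits contain an average of $O(1)$ hash bits per hidden string. We arrange that of any two wrong guesses, the label of one refutes the other. This makes the module as easy to learn as a single bit, whereas the final answers reveal the hidden bits one at a time.

That low-order digits can encode a target was observed by \citet{blw}. The pairwise guarantee adapts the hashing argument that \citet{pabbaraju} introduced for unambiguous DNFs. For small $b$ we use the same hashes in a three-valued variant. Three-valued classes are also the source of the known squared-logarithm lower bounds on covering numbers \citep{ahhm,aiyer,ahmw}. Appendix~\ref{app:lower} gives a self-contained proof.

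\section{Predicting the Cost of Reasoning Tasks}\label{sec:tasks}

\subsection{Summary Statistics}

Consider one module followed by sum pooling over $\ell$ objects and a threshold. Suppose that $b\ge\max\{13,\log(2\ell)\}$. Theorem~\ref{thm:main} gives sample complexity $O(Mb\log(2\ell))$. Construction~1 in Appendix~\ref{app:lower}, with $n=1$, has this architecture and requires $\Omega(Mb\log(2\ell))$ examples. Thus, at such precisions, the full overhead already occurs for the simplest Deep Sets.

\subsection{Dynamic Programming}

Consider $K$ rounds of the recursion
\begin{equation}\label{eq:dp}
a^{(k)}_u=\operatorname*{agg}_{v\in[\ell]}\ f_k\big(\Pi(a^{(k-1)}_v),X_u,X_v\big),\qquad g(S)=(a^{(K)}_u)_{u\in[\ell]}.
\end{equation}
Here $X_u$ describes object $u$, the initial states are part of $S$, the map $\Pi$ clips to a fixed closed interval, and $\operatorname{agg}$ is a minimum, maximum or mean. We assume that $f_k$ is $1$-Lipschitz in its first argument, as the Bellman--Ford update is. For the modules we take kernel models, which include the tangent-kernel model of a wide MLP.

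\begin{corollary}\label{cor:dp}
Suppose that each $f_k$ in \eqref{eq:dp} has norm at most $B$ in the reproducing kernel Hilbert space of a known kernel that is at most $1$ on the diagonal. For $0<\gamma\le B$ and $0<\beta<1$, the task $g$ is $(m,\gamma,\beta)$-learnable end to end with
\[
m=O\Big(\frac{K^3B^2}{\gamma^2\beta}\,\log(2K\ell)\,\log\frac{2K\ell B}{\gamma}\Big).
\]
\end{corollary}

The bound is polynomial in the depth and polylogarithmic in the number of objects, although a single wrong message among the $K\ell^2$ calls can change a minimum.

\section{Conclusion}

With distribution-free module learners of finite precision, algorithmic alignment implies generalization from final answers. In the worst case, dispensing with auxiliary labels multiplies the sample size by $\Theta(\Lambda(b+\Lambda))$.

Two limitations remain. First, we have not determined the optimal overhead when $n>2^bN$. Second, we make no claim about gradient descent on the whole network: the learner in Theorem~\ref{thm:main}~ii) tries exponentially many candidates, and the one in part i) is purely information-theoretic. Under standard hardness assumptions, end-to-end learning can be intractable even when each step is efficiently learnable \citep{joshi}. It would be interesting to find a stronger form of alignment that also controls training time.

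\appendix

\section{Proof of Proposition~\ref{prop:sens}}

We first show that for all $x,x'\in\cX_i$,
\begin{equation}\label{eq:almost}
\|f_i(x)-f_i(x')\|\le L_1\|x-x'\|+2\epsilon.
\end{equation}
This is immediate if $f_i$ is $L_1$-Lipschitz. Otherwise, apply Definition~\ref{def:learn} to the uniform distribution on $\{x,x'\}$. Since $\delta<1/2$, some output of $\cA_i$ is within $\epsilon$ of $f_i$ at both points. That output is $L_1$-Lipschitz, which gives \eqref{eq:almost}.

Let $h$ be faithful to $f$ on $S$, and compare the runs of $\cN[h]$ and $\cN[f]$. Define $u_0=0$ and $u_i=3\epsilon+LL_1u_{i-1}$, a nondecreasing sequence. Suppose that corresponding outputs before stage $i$ differ by at most $u_{i-1}$. Corresponding inputs $\hat x,x$ at stage $i$ then differ by at most $Lu_{i-1}$, so
\[
\|h_i(\hat x)-f_i(x)\|\le\|h_i(\hat x)-f_i(\hat x)\|+\|f_i(\hat x)-f_i(x)\|\le u_i.
\]
By induction, the answers differ by at most $Lu_n=3\epsilon L\sum_{j<n}(LL_1)^j$. \qed

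\section{Proof of Lemma~\ref{lem:random}}\label{app:random}

By repeating calls, we may assume that each module is called exactly $N$ times. Let $U=[k]\times[N]$ and $p=4\delta\le1$. Fix an arbitrary \emph{anchor} $x_i^0\in\cX_i$ for each $i$. Filling most of each training set with the anchor is what will produce the factor $\delta$ in $\kappa$.

\textbf{The procedure.} For $i=1,\dots,n$, do the following. For $u=(j,s)\in U$, let $x_i(u)$ denote the input of the $s$-th call to module $i$ on $S_j$ when the earlier modules are $h_1,\dots,h_{i-1}$. Draw a uniform code $a_i\in\{0,1\}^b$. In each round $t\in[T]$, fill $m_i$ slots independently:
\begin{itemize}
\item with probability $1-p$, the slot holds $(x_i^0,a_i)$;
\item with probability $p$, it holds $(x_i(u),a)$ for a uniform pair $(u,a)\in U\times\{0,1\}^b$.
\end{itemize}
Run $\cA_i$ on these slots with a fresh random seed to obtain $h_{i,t}$. Let $h_i$ be the pointwise median of $h_{i,1},\dots,h_{i,T}$.

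The \emph{transcript} lists the codes $a_i$, the seeds, and for each slot either the word ``anchor'' or the pair $(u,a)$. Its law $\mathsf Q$ does not depend on the contents of the list. There are at most $T\sum_im_i\le TM$ slots. By induction on $i$, the tuple $h$ is determined by the transcript and the universes whose indices appear in it. This proves property 2.

\textbf{The teacher.} Fix an admissible $f$. We define a second law $\mathsf P$ on transcripts and keep the same map from transcripts to tuples. Let
\[
B_{i,t}=\{u\in U:\|h_{i,t}(x_i(u))-f_i(x_i(u))\|>\epsilon\},
\qquad
w_{i,t}(u)=3^{|\{t'<t\,:\,u\in B_{i,t'}\}|}.
\]
Let $W_{i,t}$ be the average of $w_{i,t}$ over $U$, and put $\pi_{i,t}(u)=w_{i,t}(u)/(|U|W_{i,t})$. Under $\mathsf P$, the anchor code is $a_i=\rho_i(f_i(x_i^0))$. Each slot in round $t$ is still the anchor with probability $1-p$. Otherwise it has $u\sim\pi_{i,t}$ and $a=\rho_i(f_i(x_i(u)))$. Seeds are drawn as before.

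Under $\mathsf P$, conditionally on everything before round $t$ of module $i$, the slots are an i.i.d., correctly labeled sample from a finitely supported distribution. This distribution is a mixture that gives weight $p$ to the law of $x_i(u)$ for $u\sim\pi_{i,t}$. Definition~\ref{def:learn} therefore gives
\[
\E_{\mathsf P}\big[\pi_{i,t}(B_{i,t})\mid\text{past}\big]\le\delta/p=1/4.
\]
Since $W_{i,1}=1$ and $W_{i,t+1}=W_{i,t}\big(1+2\pi_{i,t}(B_{i,t})\big)$, we obtain $\E_{\mathsf P}W_{i,T+1}\le(3/2)^T$.

If $h_i$ is more than $\epsilon$ from $f_i$ at $x_i(u)$, then $u$ belongs to at least $T/2$ of the sets $B_{i,t}$, so $w_{i,T+1}(u)\ge3^{T/2}$. The expected fraction of such $u$ is thus at most $(\sqrt3/2)^T$. Every universe on which $h$ is unfaithful contributes such a $u$ for some $i$. The expected fraction of these universes is at most
\[
nN(\sqrt3/2)^T\le nN\,2^{-T/5}\le\alpha/2,
\]
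where we used $(\sqrt3/2)^5<1/2$. Let $F$ be the event in property 1. Markov's inequality gives $\mathsf P(F)\ge1/2$.

\textbf{Change of measure.} We apply the chain rule for relative entropy. Each anchor code contributes $b\ln2$, and the seeds contribute nothing. Since $W_{i,t}\ge1$, we have $|U|\pi_{i,t}(u)\le3^T$. So each slot contributes at most $p(T\ln3+b\ln2)$. Using $n\le\delta M$,
\[
\KL(\mathsf P\|\mathsf Q)\le nb\ln2+4\delta MT(T\ln3+b\ln2)\le5\delta MT(b+T).
\]
Data processing, applied to the indicator of $F$, gives $\KL(\mathsf P\|\mathsf Q)\ge\mathsf P(F)\ln(1/\mathsf Q(F))-\ln2$. Hence
\[
\ln(1/\mathsf Q(F))\le10\,\delta MT(b+T)+2\ln2\le\kappa,
\]
because $\delta MT(b+T)\ge2$. This proves property 1. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Optimal Sample Size}

\textbf{The learner.} For a list $\mathbf S=(S_1,\dots,S_{m+1})$, define
\[
G(\mathbf S)=\big\{(\cN[f'](S_j))_{j\in[m+1]}:\ f'\text{ is admissible and every }S_j\text{ is $\tau$-safe for }f'\big\}.
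\]
This set is determined by $\mathbf S$ and what the learner knows. Fix a selection rule $\Phi$ as follows. Given $\mathbf S$, a set $R\subseteq[m+1]$ and answers $y_R=(y_j)_{j\in R}$, the rule returns a member $\Phi(\mathbf S,R,y_R)$ of $G(\mathbf S)$ that agrees with $y_R$ on $R$, whenever one exists.

The learner inserts the test universe at a uniformly random position $j$ among the $m$ training universes, obtaining $\mathbf S$. It predicts the median of $\Phi(\mathbf S,R,y_R)_j$ over all $R\subseteq[m+1]\setminus\{j\}$. Only training answers are used.

\textbf{Analysis.} The list $\mathbf S$ is i.i.d.\ and independent of $j$. Fix it, and let $y=(g(S_j))_j\in G(\mathbf S)$. Write $\phi^R=\Phi(\mathbf S,R,y_R)$. Let $J$ be the set of positions at which the prediction would be more than $2\tau$ from the true answer, and let $k=|J|$. The conditional failure probability is $k/(m+1)$. We may assume $k\ge1$.

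Let $R$ be a uniformly random subset of $[m+1]$. If $j\in J$, then at least half of the sets that omit $j$ satisfy $\|\phi^R_j-y_j\|>2\tau$. So this inequality has probability at least $1/4$. It follows that
\[
Z(R)=\frac1k\big|\{j\in J:\|\phi^R_j-y_j\|>2\tau\}\big|
\]
has mean at least $1/4$. As $Z\le1$, we get $\PP[Z\ge1/8]\ge1/7$.

For the analysis only, apply Lemma~\ref{lem:random} with $\alpha=1/64$ to the list $(S_j)_{j\in J}$, independently of $R$. Let $h$ be the resulting tuple, and put
\[
E=\{j\in J:\|\cN[h](S_j)-y_j\|>\tau\}.
\]
The set $E$ is independent of $R$. For each fixed $R$, the vector $\phi^R$ comes from an admissible tuple for which all $S_j$ are $\tau$-safe. So with probability at least $e^{-\kappa}$, we have $\|\cN[h](S_j)-\phi^R_j\|\le\tau$ for all $j\in J$ outside an exceptional set of size at most $k/64$.

Suppose that this happens and that $Z(R)\ge1/8$. Every non-exceptional position counted by $Z(R)$ lies in $E$, by the triangle inequality. Every position in $E\cap R$ is exceptional, because $\phi^R=y$ on $R$. Therefore
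\begin{equation}\label{eq:rare}
\PP\big[\,|E|\ge7k/64\ \text{ and }\ |E\cap R|\le|E|/7\,\big]\ge e^{-\kappa}/7.
\end{equation}
On the other hand, given $E$, the variable $|E\cap R|$ is binomial with parameters $|E|$ and $1/2$. By Hoeffding's inequality, the left side of \eqref{eq:rare} is at most
\[
\exp\big(-2(5/14)^2\cdot7k/64\big)\le e^{-k/40}.
\]
Thus $k\le40(\kappa+\ln7)$. Here $T=\lceil5(\Lambda+6)\rceil\le36\Lambda$, so $k=O(\delta M\Lambda(b+\Lambda))$. This proves part i).

\subsection{Learning a Single Network}

Use Lemma~\ref{lem:random} with $\alpha=\delta/16$. Then $T=O(\Lambda')$ and $\kappa\ge T\ge\ln(4/\delta)$. Take
\[
m=\lceil48\kappa/\delta\rceil=O\big(M\Lambda'(b+\Lambda')\big),
\]
and note that $m\ge2TM$. Say that $h$ makes a \emph{mistake} on $S$ if $\|\cN[h](S)-g(S)\|>\tau$. The learner runs the procedure of the lemma on the training universes $H=\lceil e^\kappa\ln(4/\delta)\rceil\le e^{2\kappa}$ times, independently. It returns a candidate with the fewest training mistakes.

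A tuple makes no mistake on a $\tau$-safe universe on which it is faithful to $f$. By property 1, some candidate therefore makes at most $\delta m/16$ training mistakes, except with probability $(1-e^{-\kappa})^H\le\delta/4$.

Call a candidate \emph{misleading} if it makes at most $\delta m/16$ training mistakes but has mistake probability greater than $\delta/2$ under $\cD$. For one candidate, condition on its transcript and on the at most $TM$ universes that it reads. The candidate is now fixed, and the remaining universes, at least $m/2$ of them, are i.i.d. If its mistake probability exceeds $\delta/2$, its number of mistakes on them is binomial with mean $\mu\ge\delta m/4$. By the Chernoff bound, this number is at most $\mu/4$ with probability at most $e^{-9\mu/32}\le e^{-\delta m/16}\le e^{-3\kappa}$. So some candidate is misleading with probability at most $He^{-3\kappa}\le e^{-\kappa}\le\delta/4$.

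Outside these two events, the returned network has mistake probability at most $\delta/2$. The total failure probability is at most $\delta$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $C=\lfloor\delta M/n\rfloor\ge1$, so that $\delta M/2\le nC\le\delta M$. We give several constructions. In each, the modules share a finite input set divided into $C$ \emph{blocks}, and each module has its own hidden parameter in each block. On any universe, all modules are called on the same subset of one block. We call this subset a \emph{batch}; it does not depend on earlier outputs. The module learner accepts samples of any size and returns functions with values in $[0,1]$. We will verify three properties.

\begin{itemize}
\item[(P1)] If the learner is trained on $m$ i.i.d.\ labeled batches, it is $\epsilon$-accurate on all of a fresh batch except with probability $C/(m+1)$. The same holds with single inputs in place of batches. Both statements hold for every distribution.
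\item[(P2)] Every faithful run returns the correct Boolean answer.
\item[(P3)] As the hidden parameters vary, the tasks shatter a set of $d$ universes.
\end{itemize}

We first show that these properties suffice if $d=\Omega(nC\Lambda(b+\Lambda))$.

\subsection{From Shattering to Sample Complexity}

Add a \emph{null} universe, which uses one of the existing batches and on which the readout is always $0$. Let $\cD$ give mass $4\delta/d$ to each shattered universe and the remaining mass to the null universe.

With $m_i=\lfloor M/n\rfloor$, property (P1) gives module error at most $C/(m_i+1)\le\delta$. This is the required alignment, and (P2) gives sensitivity $0$. Encode the module inputs as standard basis vectors, so that distinct inputs have distance $1$. Every function with values in $[0,1]$ is then $1$-Lipschitz, which is assumption (c). Changing the training inputs from $(x_s)$ to $(\hat x_s)$ changes any prediction by at most $\max_s\|x_s-\hat x_s\|$, which is assumption (a). This proves item 1.

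Given $M$ universes with labels for all calls, (P1) and a union bound show that the trained network is faithful except with probability $nC/(M+1)\le\delta$. This proves item 2.

For item 3 we use the argument of \citet{ehkv}. Choose the task at random so that the $d$ answers are independent fair bits. If $m<d/(8\delta)$, the test universe is non-null and absent from the training set with probability at least $4\delta(1-4\delta m/d)>2\delta$. In that case its answer is a fair bit given the data, so the error is at least $1/2$ with conditional probability at least $1/2$. Some fixed task therefore has failure probability greater than $\delta$. Since $nC\ge\delta M/2$, the threshold $d/(8\delta)$ is $\Omega(M\Lambda(b+\Lambda))$.

\subsection{Sketches}

Let $r\ge D\ge1$ be integers and let $V=\mathbb F_2^D$. The next lemma is a linear version of the hashing argument of \citet{pabbaraju}.

\begin{lemma}\label{lem:hash}
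There are linear maps $\lambda^{ij}_t=\lambda^{ji}_t:V\to\mathbb F_2$, for distinct $i,j\in[r]$ and $t\ge1$, such that the numbers $t_{ij}(z)=\min\{t:\lambda^{ij}_t(z)=1\}$ satisfy
\[
\sum_{j\ne i}t_{ij}(z)\le9r\qquad\text{for all }i\in[r]\text{ and }z\in V\setminus\{0\}.
\]
\end{lemma}

\begin{proof}
Choose the maps uniformly and independently for each unordered pair and each $t$. For fixed $i$ and $z\ne0$, the $t_{ij}(z)$ are independent geometric variables, and $\E(4/3)^{t_{ij}(z)}=\sum_{t\ge1}(2/3)^t=2$. By Markov's inequality and a union bound, the conclusion fails with probability at most $r2^D\cdot2^{r-1}(3/4)^{9r}\le2^{3r-1}(27/64)^{3r}<1$.
\end{proof}

A \emph{probe} is a pair $(i,z)\in[r]\times(V\setminus\{0\})$. It \emph{dominates} a probe $(j,z')$ if $i=j$ or $t_{ij}(z)\ge t_{ij}(z')$. For $w\in V^r$, the \emph{sketch} $\sigma(w;i,z)$ is the pair $(w_i,s)$, where $s$ lists the bits
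\[
\lambda^{ij}_t(w_j),\qquad j\ne i,\quad t\le t_{ij}(z),
\]
in lexicographic order and is padded with zeros to length $9r$. The triple $(i,z,\sigma(w;i,z))$ is a \emph{record} of $w$. It can be encoded in $12r$ bits.

A record with probe $(i,z)$ \emph{excludes} a pair $(j,v)\in[r]\times V$ if it contradicts $w_j=v$. That is, either $j=i$ and $v$ is not the recorded vector, or $j\ne i$ and $\lambda^{ij}_t(v)$ differs from the recorded bit for some $t\le t_{ij}(z)$. Two facts follow.

\begin{itemize}
\item[(E1)] No record of $w$ excludes $(j,w_j)$.
\item[(E2)] If $(i,z)$ dominates $(j,z')$, the record of $w$ for $(i,z)$ excludes $(j,w_j+z')$.
\end{itemize}
For (E2) with $i\ne j$, take $t=t_{ij}(z')$ and use linearity.

In the constructions below, a module has a hidden parameter $w^c\in V^r$ in block $c$. Given this parameter, some inputs of the block \emph{carry} a probe. Such an input and its label reveal the corresponding record of $w^c$. Each learner collects the records revealed by its sample, ignoring malformed examples, and has the following property.

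\begin{itemize}
\item[($*$)] The learner is $\epsilon$-accurate at $x$ unless $x$ carries a probe that is not dominated by any probe carried by a training input of the same block.
\end{itemize}

\begin{lemma}\label{lem:loo}
Suppose that \textup{($*$)} holds. Suppose also that either every batch is a whole block, or within each batch all probes have the same first coordinate. Then \textup{(P1)} holds.
\end{lemma}

\begin{proof}
Consider two batches in the same block. We claim that every probe of one of them is dominated by a probe of the other. This is clear if the batches are equal, if one carries no probe, or if all their probes have the same first coordinate. Otherwise, let their first coordinates be $i\ne j$. A probe that maximizes $t_{ij}$ over both batches dominates every probe of the opposite batch, since $t_{ij}=t_{ji}$.

Consequently, among any $m+1$ batches, at most one per block has a probe that is not dominated by a probe of another batch in that block. By ($*$), at most $C$ batches cause an error when left out of the training set. Exchangeability gives the bound $C/(m+1)$. The same argument applies to single inputs, each of which carries at most one probe.
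\end{proof}

\subsection{The Constructions}

\textbf{A module with sketches in its labels.} Suppose that $b\ge13$. Put $r=\lfloor(b-1)/12\rfloor\ge b/24$ and $\epsilon=1/(8N)$, and let $1\le D\le r$. The inputs are the triples $(c,i,v)\in[C]\times[r]\times V$. If $v=w^c_i$, the label is $1$. Otherwise the input carries the probe $(i,v+w^c_i)$, and its label is $\epsilon e/2^{12r}$, where the integer $0\le e<2^{12r}$ encodes the corresponding record of $w^c$. There are at most $2^{12r}+1\le2^b$ labels, so we can take $\rho$ to be injective on them.

At $(c,j,v)$, the learner predicts $0$ if a record from block $c$ excludes $(j,v)$, and predicts $1$ otherwise. By (E1), it is correct on inputs with label $1$. By (E2), it predicts $0$ on inputs whose probe is dominated, and these have labels in $[0,\epsilon)$. Thus ($*$) holds. In a faithful run, the output at $(c,i,v)$ is within $2\epsilon$ of $\mathbf 1[v=w^c_i]$.

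\textbf{Construction 1: sum pooling.} Use this module with $D=\min\{r,\lfloor\log(2N)\rfloor\}$. There is one universe for each $(a,c,i,t)\in[n]\times[C]\times[r]\times[D]$. Its batch is $\{(c,i,v):v_t=1\}$, which has size $2^{D-1}\le N$. The readout sums the outputs of module $a$ and tests whether the sum is at least $1/2$.

Lemma~\ref{lem:loo} gives (P1). In a faithful run, the sum is within $2\epsilon N=1/4$ of the $t$-th bit of the parameter $w^c_i$ of module $a$. So the answer is that bit, which gives (P2). The bits can be chosen freely, so (P3) holds with
\begin{equation}\label{eq:d1}
d=nC\,r\min\{r,\lfloor\log(2N)\rfloor\}.
\end{equation}

\textbf{Construction 2: one call per module.} Suppose also that $n\ge2$. Use the same module with $D=\min\{r,\lfloor\log n\rfloor\}$, and put $L=2^D$. Form $\lfloor n/L\rfloor\ge n/(2L)$ disjoint groups of $L$ modules, and index the modules of each group by $V$. A universe consists of a group, an input $(c,i,v)$ and an index $t\in[D]$. Its batch is that single input. If exactly one module of the group has output at least $1/2$, the readout returns the $t$-th bit of its index. Otherwise it returns $0$.

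Lemma~\ref{lem:loo} gives (P1). Faithful runs preserve every comparison with $1/2$, which gives (P2). Now fix a group, $c$ and $i$. Let the map from the modules of the group to their parameters $w^c_i$ range over all bijections onto $V$. The answers on the corresponding $LD$ universes spell out the inverse bijection. So they take at least $L!\ge L^{L/2}=2^{LD/2}$ different values.

By the Sauer--Shelah lemma, a family of binary vectors of length $k$ and VC dimension at most $k/10$ has at most $\sum_{j\le k/10}\binom kj\le2^{0.47k}$ members. Hence at least $LD/10$ of these universes are shattered. Different choices of the group, $c$ and $i$ involve disjoint parameters, so the union of their shattered sets is shattered. Thus (P3) holds with
\begin{equation}\label{eq:d2}
d\ge nC\,r\min\{r,\lfloor\log n\rfloor\}/20.
\end{equation}

\textbf{Construction 3: two-bit labels.} Suppose that $N\ge2^{21}$. Put $r=D=\lfloor(\log N)/21\rfloor\ge\log(2N)/43$ and $\epsilon=1/4$. We now move the sketches from the labels to the inputs. An input is a tuple $x=(c,i,u,v,s,s')$ with $c\in[C]$, $i\in[r]$, distinct $u,v\in V$ and $s,s'\in\{0,1\}^{9r}$. Its label is
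\[
f(x)=\begin{cases}
0&\text{if }\sigma(w^c;i,u+v)=(u,s),\\
1&\text{if }\sigma(w^c;i,u+v)=(v,s'),\\
1/2&\text{otherwise.}
\end{cases}
\]
Two bits suffice to store a label. An input with label $1$ carries the probe $(i,u+v)$ and reveals the record $(i,u+v,(v,s'))$.

At $x$, the learner predicts $3/4$ if a record from block $c$ excludes $(i,u)$, and predicts $1/4$ otherwise. Both predictions are $\epsilon$-accurate when the label is $1/2$. If the label is $0$, then $w^c_i=u$ and (E1) gives the prediction $1/4$. If the label is $1$, then $u=w^c_i+(u+v)$, and (E2) gives the prediction $3/4$ whenever the probe is dominated. Thus ($*$) holds.

There is one universe for each $(a,c,i,t)\in[n]\times[C]\times[r]\times[r]$. Its batch is the whole of block $c$, which has size at most $r2^{20r}\le N$. Lemma~\ref{lem:loo} gives (P1). The readout looks for a parameter $w\in V^r$ whose labels on the block are all within $1/4$ of the outputs of module $a$. It returns the $t$-th bit of $w_i$, or $0$ if there is no such parameter.

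There is at most one such parameter. Indeed, suppose that $w\ne w'$, and choose $j$ with $u=w_j\ne w'_j=v$. Write $\sigma(w;j,u+v)=(u,s)$ and $\sigma(w';j,u+v)=(v,s')$. The input $(c,j,u,v,s,s')$ has label $0$ under $w$ and label $1$ under $w'$, and no output is within $1/4$ of both. A faithful run therefore recovers the true parameter. This gives (P2), and (P3) with
\begin{equation}\label{eq:d3}
d=nC\,r^2\ge nC\big(\log(2N)/43\big)^2.
\end{equation}

\textbf{Construction 4: a table.} Let each block be a single input with an arbitrary label in $\{0,1\}$, and let $\epsilon=1/4$. The learner memorizes its sample and predicts $0$ elsewhere. Among $m+1$ inputs, at most $C$ occur exactly once, which gives (P1). The universe $(a,c)$ has batch $\{c\}$, and its readout compares the output of module $a$ with $1/2$. Then (P2) and (P3) hold with $d=nC$.

\subsection{Choosing a Construction}

Write $\nu=\log(2N)$. Then $\Lambda=\nu+\log n\le b+2\nu$, since $n\le2^bN$.

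Suppose first that $b\le\nu$. Then $\Lambda(b+\Lambda)\le12\nu^2$. If $\nu\ge22$, use \eqref{eq:d3}. Otherwise $\Lambda(b+\Lambda)$ is bounded by an absolute constant, and Construction~4 suffices.

Suppose next that $b>\nu$. Then $\Lambda\le3b$ and $\Lambda(b+\Lambda)\le4b\Lambda$. If $b<13$, Construction~4 again suffices. If $b\ge13$, then $r\ge b/24\ge\Lambda/72$ in Constructions~1 and~2. When $\nu\ge\Lambda/2$, we have $\lfloor\nu\rfloor\ge\Lambda/4$ and use \eqref{eq:d1}. Otherwise $n\ge2$ and $\lfloor\log n\rfloor\ge\Lambda/4$, and we use \eqref{eq:d2}. Either choice gives $d=\Omega(nCb\Lambda)$.

In every case $d=\Omega(nC\Lambda(b+\Lambda))$, which completes the proof. \qed

\section{Proof of Corollary~\ref{cor:dp}}

Use the network that follows \eqref{eq:dp}, so that $n=K$ and $N=\ell^2$. Put $\epsilon=\gamma/(2K)$. Clipping and aggregation are $1$-Lipschitz in the maximum norm, and $f_k$ is $1$-Lipschitz in its first argument. In a faithful run, the error in the states therefore grows by at most $\epsilon$ per round. So the sensitivity is at most $\tau=K\epsilon=\gamma/2$.

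For the module learner we use one pass of gradient descent, with the classical analysis of \citet{clw}. Let $\mathcal H$ be the Hilbert space and $\mathsf k$ its kernel, and fix a target $f$ with $\|f\|_{\mathcal H}\le B$. Then $|f|\le B$, so $b=\lceil\log(3B/\epsilon+1)\rceil$ bits suffice to round each label $f(x_s)$ to a value $\tilde y_s$ with error at most $\epsilon/3$. Starting from $h_1=0$, set
\[
h_{s+1}=h_s-\big(h_s(x_s)-\tilde y_s\big)\,\mathsf k(x_s,\cdot).
\]
With $e_s=h_s(x_s)-f(x_s)$ and $\xi_s=\tilde y_s-f(x_s)$, the reproducing property gives
\[
\|h_{s+1}-f\|_{\mathcal H}^2-\|h_s-f\|_{\mathcal H}^2\le-2e_s(e_s-\xi_s)+(e_s-\xi_s)^2=\xi_s^2-e_s^2.
\]
Sum this over $m_0=\lceil8B^2/\epsilon^2\rceil$ steps, and let the learner return $h_s$ for a uniform $s\in[m_0]$. Since $x_s$ is independent of $h_s$, the expected squared error on a fresh input is at most $B^2/m_0+\epsilon^2/9<\epsilon^2/4$. By Markov's inequality, the learner $(\epsilon,1/4)$-learns $f$.

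The network thus $(M,\epsilon,1/4)$-aligns with $g$, where $M=Km_0=O(K^3B^2/\gamma^2)$ and $M\ge4K$. Moreover, $\Lambda=O(\log(2K\ell))$ and $b+\Lambda=O(\log(2K\ell B/\gamma))$. The general bound in Theorem~\ref{thm:main}~i) gives accuracy $2\tau=\gamma$ and failure probability at most $\beta$ with the stated number of examples. \qed

\end{document}
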